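# Sharp Convergence Times for Dictionary Learning with Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long randomly initialized Riemannian gradient descent takes to find a column of an $n\times n$ orthogonal dictionary from $p$ Bernoulli–Gaussian samples of density $\theta$. For the $\log\cosh$ objective with fixed smoothing and a constant step, the number of iterations needed to reach accuracy $s$ with probability $1-\delta$ is, up to constant factors,
$$\frac{n}{\log\big(2+n/\log(1/\delta)\big)}+\log\frac1\delta+\log\frac1s .$$
We prove both the upper and the lower bound, and we find the leading constant of the typical running time. The results hold when $\theta p\ge n^3\min\{n,\log(1/\delta)\}\,\mathrm{polylog}(n)$, so one data set of polynomial size serves every $\delta>0$. The guarantee of Gilboa, Buchanan and Wright used at least order $n^2/s$ iterations and $n^4/\delta^2$ samples. Our main tool is a bound on the volume of slow initializations that does not require locating the stable manifolds of the saddle points.

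## 1 Introduction

Orthogonal dictionary learning is a standard test case for nonconvex optimization. Its objective has exponentially many saddle points, and plain gradient descent from a random point solves it nonetheless.

Gilboa, Buchanan and Wright [8] explained this by the negative curvature normal to the stable manifolds of the saddles. They discard a layer of relative width $\zeta_0$ around the stable manifolds of a model problem and show that all other initializations converge. The layer has probability at most $\delta=2\zeta_0\log n$. Both the sampling error and the smoothing parameter must be small in terms of $\zeta_0$. For a given data set, the initializations in a layer of positive measure therefore receive no guarantee, however long the algorithm runs.

We analyze the trajectories inside this layer as well, and obtain the order of every upper quantile of the convergence time. The table compares guarantees for one run, with $\theta$ fixed. Logarithms of $n$ are omitted, except in our iteration count.

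| | Samples | Iterations | Failure probability |
|---|---|---|---|
| Gradient descent [8, Thm. 2] | at least $n^4/\delta^2$ | $n^2s^{-1}\log\frac1\delta+ns^{-2}$ | $\delta$ |
| Subgradient descent [3] | $n^4$ | $n^4s^{-8/3}$ | $1/2$ |
| Gradient descent, Theorem 2 | $n^3\min\{n,\log\frac1\delta\}$ | $\Theta\Big(\frac{n}{\log(2+n/\log\frac1\delta)}+\log\frac1{\delta s}\Big)$ | $\delta$ |

A typical run takes $\Theta(n/\log n)$ iterations. Dimension and confidence enter additively: given $n^4\,\mathrm{polylog}(n)$ samples, a single run of $O(n)$ iterations fails with probability at most $e^{-n}$.

We use the update rule and the family of objectives of [8]. One parameter is chosen differently. There the smoothing level $\mu$ must be $O(\sqrt{\zeta_0}\,n^{-5/4})$, while here it is any fixed positive number, such as $1$. We make no claim for $\mu\to0$.

## 2 Related Work

**Dictionary learning over the sphere.** Sun, Qu and Wright [15] described the landscape and gave a trust-region algorithm. After [8], Bai, Jiang and Sun [3] analyzed subgradient descent on the $\ell^1$ objective with $p\gtrsim\theta^{-2}n^4\log^3n$. Regularity conditions give linear rates with decaying steps inside suitable regions around the solutions [16, 17]. Li and Jordan [12] treat the related online ICA iteration, with a sample size of order $n^4/\delta^2$ up to logarithms. These first-order analyses all start from a point with a clear largest coordinate.

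**Other algorithms.** With a specially constructed initialization, ICA can be solved from about $n^2$ samples [2]. Power iterations converge in very few steps at the population level [13]. Our subject is gradient descent from a uniform start, and our lower bounds concern that method only.

**Passing saddle points without noise.** Gradient descent avoids strict saddles almost surely [11], but a chain of saddles can delay it exponentially long [7]. Exit times from a neighborhood of one saddle are studied in [6]. Added noise restores polynomial rates [10], by an argument that compares two trajectories.

**Techniques.** We also compare pairs of trajectories. Invariant cones and the estimation of volume by unstable Jacobians are classical in hyperbolic dynamics [4]. Describing an orbit by its exit values goes back to Shilnikov [14]. Our contribution is a version of these ideas that is uniform in the dimension and over all chains of saddles. Chen, Chi, Fan and Ma [5] control individual coordinates of the sampling error by leave-one-out and random-sign sequences. We use concentration over the initial point instead.

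## 3 The Problem on the Sphere

We observe $Y=A_0X$, where $A_0\in O(n)$ and $X\in\mathbb R^{n\times p}$ has columns $x_k$. The entries of $X$ are independent, and each is the product of a $\mathrm{Bern}(\theta)$ variable and an independent standard Gaussian, with $0<\theta\le\frac12$. By rotation invariance we take $A_0=I$, so the targets are the vectors $\pm e_j$.

Fix $\mu>0$ and let $h(x)=\mu\log\cosh(x/\mu)$. The objective and its expectation are
$$f_{\rm DL}(q)=\frac1{\theta p}\sum_{k=1}^ph(q\cdot x_k),\qquad F=\mathbb E f_{\rm DL}.\tag{1}$$
The factor $1/\theta$ only rescales the step: our $\eta$ corresponds to the step $\eta/\theta$ in [8]. For an objective $f$, the algorithm is
$$q^{t+1}=\Psi(q^t),\qquad \Psi(q)=\exp_q\big(-\eta\,\mathrm{grad}f(q)\big),\qquad q^0\sim\mathrm{Unif}(\mathbb S^{n-1}),\tag{2}$$
where $\mathrm{grad}f(q)=(I-qq^\top)\nabla f(q)$.

Only one property of the data matters. Call $f$ a *$\rho$-perturbation* of $F$ if it is even, $C^2$, and satisfies $\|\nabla^2f-\nabla^2F\|\le\rho$ on the unit ball. On that ball the residual $r=\nabla f-\nabla F$ is then odd, $\rho$-Lipschitz and of norm at most $\rho$.

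**Conventions.** The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\mu$. Throughout, $n$ exceeds a large constant and $n^{-10}\le\eta\le c$. We write
$$\ell=\log n,\qquad\varepsilon=\ell^{-2},\qquad \kappa=-\tfrac{1-\theta}2\,\mathbb E\,h^{(4)}(\sqrt\theta g),\quad g\sim N(0,1).$$
The function $f$ is a $\rho$-perturbation with $\rho\le\varepsilon^2/n$. Unless stated otherwise, $\mathbb P$ refers to $q^0$ alone.

## 4 The Geometry in Outline

For $q\in\mathbb S^{n-1}$ put
$$M=\|q\|_\infty,\qquad z_j=|q_j|/M,\qquad R=M^2-\|q\|_4^4=M^2\sum_jq_j^2(1-z_j^2).$$
The *leaders* of $q$ are the indices with $z_j\ge1-\varepsilon$. Along a trajectory we write $M_t,R_t,z^t_j$, and $I_t$ for the set of leaders. The curvature at $q$ is of order $M^2$, which suggests the *clock*
$$\sigma_t=\eta\sum_{k<t}M_k^2 .$$

A solvable model shows what to expect. The gradient flow of $-\frac\kappa4\|q\|_4^4$ passes through the points proportional to $\big(q^0_j(1-x(z_j^0)^2)^{-1/2}\big)_j$, for $0\le x<1$, at times $-\frac1{2\kappa}\sum_j\log(1-x(z^0_j)^2)$. Its convergence time is therefore governed by
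$$W=\sum_{j\ne\arg\max_i|q^0_i|}-\log\big(1-(z_j^0)^2\big).$$
This sum is typically about $n/(2\log n)$, and near ties for the largest coordinate give it an exponential tail.

A perturbation moves the stable manifolds, so $W$ no longer says which ties last long. We show that long ties remain exponentially unlikely. While $m$ coordinates are leaders, the iteration stretches an $(m-1)$-dimensional volume. We record one number for each leader shortly before it drops out. The resulting map is injective, has a small range, and has a Jacobian exponential in the total duration of the ties. Its domain must then be small.

## 5 Convergence Rate for Perturbations of the Population Objective

### 5.1 The motion of the coordinates

**Lemma 1 (Population gradient).** For $q\in\mathbb S^{n-1}$ there is a smooth function $G_q$ on $[0,1]$ with $\partial_jF(q)=q_jG_q(q_j^2)$. With $D_q(x)=G_q(x)+2xG_q'(x)$,
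$$|G_q|,|G_q''|\le C,\qquad -G_q',\,-D_q',\,\kappa\in[c,C],\qquad|G_q'(x)+\kappa|\le C(x+M^2).$$

The proof is in Appendix A.1.

Call $q$ *quiet* if $\|r(q)\|_\infty\le\varepsilon^2M^3$. A trajectory is *quiet before $T$* if $q^0,\dots,q^{T-1}$ are quiet.

**Lemma 2 (Quiet trajectories).** If the trajectory is quiet before $T$, the following hold up to time $T$.

(a) For $t<T$ there is $\kappa_t\in[c,C]$ with $\kappa_t=\kappa+O(M_t^2)$ such that
$$\log(M_{t+1}/M_t)=\eta\kappa_tR_t+O(\eta\varepsilon^2M_t^2).$$

(b) For $\beta\in[\varepsilon,1-\varepsilon]$, the set $\{j:z^t_j\ge\beta\}$ is nonincreasing in $t$. Leaders keep their signs.

(c) Let $\beta\in[\varepsilon,\frac12]$ and $z_j^k\le x\le1-\varepsilon$. Then $z_j^t<\beta$ whenever $\sigma_t-\sigma_k\ge C\log\frac1{\beta(1-x)}$.

The proof is in Appendix A.2. We write $\tau$ for the threshold in (c) when $\beta=1-x=\varepsilon$. It is of order $\log\log n$.

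### 5.2 The effect of negative curvature on volume

Define
$$H_\beta(T)=\sum_{t<T}\eta M_t^2\big(\#\{j:z^t_j\ge\beta\}-1\big).$$
Then $H=H_{1-\varepsilon}$ is the total clock time of the ties. The next lemma is the main step.

**Lemma 3 (Long ties are rare).** For every integer $T\ge0$ and every $x\ge0$,
$$\mathbb P\big(\text{quiet before }T,\ \ H(T)+|I_0|\ge x\big)\le\exp\big(C\log^2(n+T)-cx\big).$$

The proof is in Appendix B.

For $0<\delta\le\frac14$ put $L=\log(1/\delta)$. With $A$ a sufficiently large constant, consider the condition
$$\rho\le\frac{\ell^{-A}}{n\sqrt{\min\{n,L\}}}.\tag{3}$$

**Lemma 4 (Trajectories are quiet).** Assume (3). If $L\ge n$, every point is quiet. If $L<n$, the trajectory is quiet before $n^{12}$ with probability at least $1-\delta/3$.

The proof is in Appendix C.1.

### 5.3 Convergence rate

**Theorem 1 (Rate for perturbed objectives).** The function $f$ has local minimizers $\pm q_j^\star$ on the sphere with $\|q_j^\star-e_j\|\le C\rho$. For $0<s\le c$, let $T_s$ be the first time that (2) is within distance $s$ of one of them. After that time the iterates converge linearly to this minimizer.

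(i) For every $\delta\le\frac14$ satisfying (3),
$$\mathbb P\big(T_s>CB/\eta\big)\le\delta<\mathbb P\big(T_s>cB/\eta\big),\qquad B=\frac n{\log(2+n/L)}+L+\log\frac1s .\tag{4}$$

(ii) If $n\to\infty$ with $\rho\le\ell^{-A-1}/n$ and $\log(1/s)=o(n/\log n)$, then
$$T_s=\big(1+o_{\mathbb P}(1)\big)\,\frac n{4\kappa\eta\log n}.\tag{5}$$

The proof is in Appendices A.3 and C.2.

## 6 Convergence Rate for Dictionary Learning

**Lemma 5 (Sampling error).** If $\theta p\ge n^2$, then with probability at least $1-2(\theta p)^{-10}$ over $X$, the function $f_{\rm DL}$ is a $\rho$-perturbation of $F$ with $\rho=C\sqrt{n\log(\theta p)/(\theta p)}$.

**Theorem 2 (Sharp rate for dictionary learning).** Fix $\mu>0$. There are constants $A',C,c>0$ with the following property. Let $n\ge C$, $\theta\in(0,\frac12]$ and $\theta p\ge n^3\log^{A'}n$. With probability at least $1-2(\theta p)^{-10}$ over the data, all of the following hold.

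1. Each signed column of $A_0$ is within $C\sqrt{n\log(\theta p)/(\theta p)}$ of a local minimizer of $f_{\rm DL}$.
2. The time $T_s$ that gradient descent takes to come within $s$ of one of these minimizers obeys the two-sided bound (4), simultaneously for all $\eta\in[n^{-10},c]$, all $s\in(0,c]$, and all $\delta\in(0,\frac14]$ such that
$$\theta p\ge n^3\min\{n,\log(1/\delta)\}\log^{A'}n .$$
3. The asymptotic formula (5) holds when $\log(1/s)=o(n/\log n)$.

Both results are proved in Appendix C.3.

When $\theta p\ge n^4\log^{A'}n$ there is no restriction on $\delta$. On such a data set, (4) gives
$$e^{-C\eta t}\le\mathbb P(T_s>t)\le e^{-c\eta t}\qquad\text{whenever }\ \eta t\ge C\big(n+\log(1/s)\big),$$
and $\mathbb E\,T_s$ is of order $\eta^{-1}\big(n/\log n+\log(1/s)\big)$.

## 7 Discussion

The three terms in (4) have different causes. The first is the time the largest coordinate needs to grow from its initial size. The second is the cost of breaking ties, that is, of passing saddle points. It carries no factor of $n$, because a tie among $m$ coordinates has curvature of order $1/m$ in each of $m-1$ directions. The third is local linear convergence.

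Theorem 1 uses only evenness and closeness of Hessians. It thus gives a class of objectives without permutation symmetry, and with unknown stable manifolds, on which the mechanism proposed in [8] yields sharp rates. We do not know whether $n^3\,\mathrm{polylog}(n)$ samples suffice for all $\delta$ at once, or how the sharp rate behaves as $\mu\to0$.

## Appendix A. Proofs: One Step of Gradient Descent

When two points $q,\tilde q$ of the sphere are compared, $M$ denotes the larger of their sup norms, and
$$d=q-\tilde q,\quad\bar q=\tfrac{q+\tilde q}2,\quad\Delta_j=M^2-\tfrac{q_j^2+\tilde q_j^2}2,\quad w_j=(|q_j|+|\tilde q_j|)\Delta_j,\quad\xi=\sum_jw_j|d_j|.$$
Note that $d\perp\bar q$ and $\|w\|\le2M^2$. For $\chi\in C^2[0,1]$,
$$\Big|\sum_j\big(\chi(q_j^2)-\chi(\tilde q_j^2)\big)\Big|\le\|\chi''\|_\infty\,\xi .\tag{6}$$
Indeed, subtracting $\chi'(M^2)x$ from $\chi$ leaves the sum unchanged. The derivative is then at most $\|\chi''\|_\infty(M^2-x)$ in absolute value, and $M^2-x$ has mean $\Delta_j$ between $q_j^2$ and $\tilde q_j^2$.

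### A.1 Proof of Lemma 1

We use the representation of the logistic density as a Gaussian scale mixture [1]. The Fourier transform of $h''$ is
$$\frac{\pi\mu\zeta}{\sinh(\pi\mu\zeta/2)}=2\prod_{k\ge1}\Big(1+\frac{\mu^2\zeta^2}{4k^2}\Big)^{-1}=2\,\mathbb Ee^{-V\zeta^2/2},$$
where $V=\frac{\mu^2}2\sum_kE_k/k^2$ and the $E_k$ are independent standard exponentials. Hence
$$\mathbb Eh''(\sqrt x g)=\int_0^\infty e^{-ux}\nu(du),\qquad\nu(du)=c_0u^{-1/2}\,\mathbb Ee^{-uV}du,\quad c_0=\sqrt2/\pi .$$
All moments of $\nu$ are finite. Differentiating in $x$ gives $\kappa=(1-\theta)\int ue^{-\theta u}\nu(du)\in[c,C]$.

Let $\psi(x)=(\theta+(1-\theta)e^x)^{-1}$ and $\Phi_q(u)=\prod_j(1-\theta+\theta e^{-uq_j^2})$. Gaussian integration by parts gives $\partial_jF(q)=q_j\mathbb E[h''(q\cdot x_1)\mid (x_1)_j\ne0]$. This equals $q_jG_q(q_j^2)$, where
$$G_q(x)=\int\psi(ux)\Phi_q(u)\,\nu(du).$$
From $\psi'=-\psi(1-\theta\psi)$ we get $e^{-x}/2\le-\psi'\le1$, $|\psi''|\le1$ and $\psi'(0)=-(1-\theta)$.

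The function $\log(1-\theta+\theta e^{-x})$ has derivative $-\theta\psi$. Together with (6), this gives
$$e^{-\theta u}\le\Phi_q(u)\le1,\qquad|\Phi_q(u)-e^{-\theta u}|\le u^2M^2,\qquad|\Phi_q(u)-\Phi_{\tilde q}(u)|\le u^2\xi.$$
These estimates prove everything except the lower bound on $-D'_q$. They also give
$$\|G_q-G_{\tilde q}\|_\infty+\|G_q'-G_{\tilde q}'\|_\infty\le C\xi.\tag{7}$$

For the remaining bound, let $V'=V+\|q_\Omega\|^2$, where $\Omega$ is an independent $\mathrm{Bern}(\theta)$ subset of the coordinates. Then $\Phi_q(u)\mathbb Ee^{-uV}=\mathbb Ee^{-uV'}$, so for $x>0$
$$xG_q(x^2)=c_0\,\mathbb E\int_0^\infty\psi(v)e^{-vV'/x^2}v^{-1/2}dv .$$
Differentiating and substituting back gives $D_q(x)=2c_0\,\mathbb E\big[V'\int\psi(ux)u^{1/2}e^{-uV'}du\big]$. Since $V\le V'\le V+1$, we obtain $-D_q'\ge c\,\mathbb E[V(2+V)^{-5/2}]$. ∎

### A.2 Proof of Lemma 2

At a point $q$ let $\gamma=\|\mathrm{grad}f\|$, $\lambda=q\cdot\nabla f$ and $b=\sin(\eta\gamma)/\gamma$, with $b=\eta$ if $\gamma=0$. Then
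$$\Psi(q)_j=q_j\varphi_q(q_j^2)-b\,r_j(q),\qquad\varphi_q(x)=\cos(\eta\gamma)+b\,(\lambda-G_q(x)).\tag{8}$$
The derivative of $x\mapsto x\varphi_q(x^2)$ is $\Lambda_q(x^2)$, where $\Lambda_q(x)=\varphi_q(x)+2x\varphi_q'(x)$.

We have $\lambda=\lambda_F+O(\rho)$ with $\lambda_F=\sum_jq_j^2G_q(q_j^2)$. Also
$$\|\mathrm{grad}F\|^2\le\sum_jq_j^2\big(G_q(q_j^2)-G_q(M^2)\big)^2\le CM^2R.$$
Thus $\gamma^2\le C(M^2R+\rho^2)$ and $b=\eta(1-O(\eta^2M^4))$. Since $\rho\le\varepsilon^2M^2$, Lemma 1 yields
$$\varphi_q',\Lambda_q'\in[c\eta,C\eta],\qquad\varphi_q(x),\Lambda_q(x)=1+O(\eta(M^2+x)).\tag{9}$$

Now let $q$ be quiet, and mark quantities at $\Psi(q)$ with a plus. As $x\varphi_q(x^2)$ is increasing,
$$M^+/M=\varphi_q(M^2)+O(\eta\varepsilon^2M^2).\tag{10}$$
By Lemma 1, $\lambda_F-G_q(M^2)$ is $R$ times a number that lies in $[c,C]$ and equals $\kappa+O(M^2)$. Take logarithms in (10). The terms of higher order in $\eta$ are $O(\eta^2M^2R+\eta\varepsilon^2M^2)$, which proves (a).

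By (8)–(10), leaders keep their signs and
$$z_j^+\le z_j-c\eta M^2z_j(1-z_j)+C\eta\varepsilon^2M^2 .$$
The right side is increasing in $z_j$. For $z_j\in[\varepsilon,1-\varepsilon]$ its last term is at most half of the middle one in size. This proves (b). It also shows that in this range $\log\frac{z_j}{1-z_j}$ falls by at least $c\eta M^2$ per step, which proves (c). ∎

### A.3 Pairs of points and local convergence

**Lemma 6.** For any $q,\tilde q$ on the sphere, $d^+=\Psi(q)-\Psi(\tilde q)$ satisfies
$$d^+=\Lambda d+\alpha\bar q+y+O(\eta\rho\|d\|),\qquad|\alpha|\le C\eta\xi,\quad|y_j|\le C\eta\xi w_j.\tag{11}$$
Here $\Lambda$ is diagonal, and $\Lambda_j$ is the mean of $\frac12(\Lambda_q+\Lambda_{\tilde q})(x^2)$ over $x$ between $\tilde q_j$ and $q_j$. Put $\Lambda_*=\frac12(\Lambda_q+\Lambda_{\tilde q})(M^2)$. Then $\Lambda_j,\Lambda_*=1+O(\eta M^2)$, and
$$\Lambda_*-\Lambda_j\ge c\eta\Delta_j\ \text{ for all }j,\qquad\Lambda_*-\Lambda_j\le C\eta\Delta_j\ \text{ if }q_j\tilde q_j\ge0 .$$
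The same statements hold when $\tilde q=q$, $d$ is a tangent vector and $d^+=D\Psi(q)d$.

*Proof.* By (6) and (7), both $\lambda_F$ and $\|\nabla F\|^2=\sum_jq_j^2G_q(q_j^2)^2$ differ by $O(\xi)$ between the two points. Since $\|\nabla^2F\|\le1/\mu$, the functions $\lambda-\lambda_F$ and $\|\nabla f\|^2-\|\nabla F\|^2$ are $C\rho$-Lipschitz. So $\lambda$ and $\gamma^2=\|\nabla f\|^2-\lambda^2$ differ by $O(\xi+\rho\|d\|)$.

Both $\cos(\eta\gamma)$ and $b$ are $\eta^2$-Lipschitz functions of $\gamma^2$. Hence $\chi=\varphi_q-\varphi_{\tilde q}$ and $\chi'$ are $O(\eta\xi+\eta\rho\|d\|)$. We have the identity
$$q_j\varphi_q(q_j^2)-\tilde q_j\varphi_{\tilde q}(\tilde q_j^2)=\Lambda_jd_j+\tfrac12\big(q_j\chi(q_j^2)+\tilde q_j\chi(\tilde q_j^2)\big),$$
whose last term is $\chi(M^2)\bar q_j+O(\|\chi'\|_\infty w_j)$. The vectors $br$ at the two points differ by $O(\eta\rho\|d\|)$. Collecting all contributions of $\rho$ in the error term gives (11).

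The bounds on $\Lambda_j$ follow from (9), because the mean of $x^2$ over the segment is at most $M^2-\Delta_j$, and is at least $M^2-2\Delta_j$ when the signs agree. The tangent version follows by letting $\tilde q\to q$. ∎

In particular $\|d^+-d\|\le C\eta\|d\|$. The second derivative of $f$ along unit-speed geodesics is bounded, so $f(\Psi(q))\le f(q)-\eta\gamma^2/2$. The oscillation of $f$ on the sphere is bounded too, so along every trajectory
$$\eta\sum_t\gamma_t^2\le C.\tag{12}$$

Define the *caps* $\{q:\|q\mp e_j\|\le s_0\}$, with $s_0$ a small constant. For two points in the cap around $e_j$ we have $\Delta_i\ge\frac12$ for $i\ne j$, $\|w\|\le Cs_0$, and $|d_j|\le2s_0\|d\|$. Then (11) gives $\|d^+\|\le(1-c\eta)\|d\|$. Moreover $\|\Psi(e_j)-e_j\|\le\eta\rho$.

Thus $\Psi$ maps the cap into itself and contracts it to a fixed point $q_j^\star$ within $C\rho$ of $e_j$. This point minimizes $f$ on the cap, since $f$ decreases along trajectories. As $\Psi$ is odd, the same holds for $-q_j^\star$. If $T^\circ$ is the first time in a cap, then for $s\le s_0/2$
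$$T^\circ\le T_s\le T^\circ+C\eta^{-1}\log(1/s).\tag{13}$$

## Appendix B. Proofs: The Volume of Long Ties

We prove Lemma 3. All trajectories in this appendix are quiet before $T$.

### B.1 Itineraries

Let $S=I_0$, $m=|S|$ and $j_*=\min I_T$. Define checkpoints $t^{(i)}=\min\{t:\sigma_t\ge i\}$ for integers $i\ge0$. Give each $j\in S\setminus\{j_*\}$ the *label*
$$i_j=\max\{i:\ t^{(i)}\le T,\ j\in I_{t^{(i)}}\}$$
and the *release time* $t_j=t^{(i_j)}$. For $j\notin S$ put $t_j=0$.

The *itinerary* consists of $S$, the signs of $q^0$ on $S$, the index $j_*$, the labels, and the pair $(t^{(i)},\lfloor\log M_{t^{(i)}}\rfloor)$ for each label $i$ that is used. A *cell* is the set of initial points with a given itinerary and a given value of $q^0_{S^c}$. Reflecting coordinates preserves our hypotheses, so we take the signs on $S$ to be positive.

For $t\ge-1$ put
$$S_t=\{j_*\}\cup\{j\in S\setminus\{j_*\}:t_j>t\},\qquad U_t=\Big\{u:\ \mathrm{supp}\,u\subseteq S_t,\ \sum_ju_j=0\Big\}.$$
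Let $P_t$ be the orthogonal projection onto $U_t$, and let $\Pi_t=P_{t-1}-P_t$. These objects depend only on the itinerary. We have $S_{-1}=S$, $U_T=\{0\}$, and $S_{t-1}\subseteq I_t$ for $0\le t\le T$. A released index is no longer a leader at the next checkpoint, if that checkpoint is at most $T$. So Lemma 2(c) gives
$$z_j^t\le\varepsilon\qquad\text{if }j\notin S_t,\ \ t\le T,\ \ \sigma_t-\sigma_{t_j}\ge2\tau.\tag{14}$$

Call a step $t<T$ *good* if $\|q^t_{S_t}\|^2\ge\frac18$, and *bad* otherwise. We claim that for $k\le k'\le T$,
$$\sum_{k\le t<k',\ t\text{ good}}\eta M_t^2\ \ge\ \tfrac12(\sigma_{k'}-\sigma_k)-C\tau\ell.\tag{15}$$
Sum Lemma 2(a) and use $n^{-1/2}\le M\le1$. This shows that the steps with $R_t>M_t^2/4$ take clock time at most $C\ell+C\varepsilon^2(\sigma_{k'}-\sigma_k)$.

Consider a bad step with $R_t\le M_t^2/4$. The coordinates with $z_j\le\frac12$ carry squared mass at most $\frac13$. So those outside $S_t$ with $z_j>\frac12$ carry more than $\frac12$, and there are at least $1/(2M_t^2)\ge|S_t|$ of them. By (14), they all belong to $S_{t'}$ whenever $\sigma_{t'}\le\sigma_t-2\tau$, and then $|S_{t'}|\ge2|S_t|$.

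A family of such steps with clock values $2\tau$ apart thus has at most $1+\log_2n$ members. These steps therefore take clock time at most $C\tau\ell$ in total, which proves (15).

### B.2 An invariant cone

**Lemma 7.** Let $d^t$ be either the difference of two trajectories from one cell, or $D\Psi^t(q^0)d^0$ with $q^0$ in the cell and $d^0\perp q^0$ supported on $S$. Put $u^t=P_td^t$ and $v^t=d^t-u^t$. Let $t\le T$, and suppose that $d^0\ne0$ and $\Pi_kd^k=0$ for $0\le k\le t$. Then $u^t\ne0$ and $\|v^t\|\le\|u^t\|$. If $t<T$, then also
$$P_td^{t+1}=\Lambda_*u^t+O(\varepsilon\eta M_t^2\|u^t\|).\tag{16}$$

*Proof.* In the tangent case read $\tilde q=q$ throughout. A coordinate that has just been released expands almost as fast as the leaders. To compensate, we use the decaying weights
$$\omega_j^t=\ell^{-1}e^{-(\sigma_t-\sigma_{t_j})/\tau}\ \ (j\notin S_t),\qquad\omega^t_j=0\ \ (j\in S_t),$$
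where $\sigma$ is the clock of $q$. Put $N_t=\sum_j(1+\omega_j^t)(v_j^t)^2$. We prove by induction that $u^t\neq0$ and $K_t=N_t/\|u^t\|^2\le1$.

At time $0$, $v^0$ is a multiple of $\mathbf 1_S$. The entries of $\bar q_S$ agree up to a factor $1-\varepsilon$, so $d^0\perp\bar q$ gives $\|v^0\|\le3\varepsilon\|u^0\|$. Thus $u^0\ne0$ and $K_0\le C\varepsilon^2$.

Assume the claim up to a time $t<T$, and drop the index $t$ from vectors.

*Step 1: splitting the update.* Since $S_t$ consists of leaders, $\|P_tq\|\le\varepsilon\|q\|_\infty\sqrt{|S_t|}\le2\varepsilon$, and likewise for $\tilde q$. For two trajectories, $\|v\|\le\|u\|$ then shows that $\|q-\tilde q\|\le8\varepsilon$, and that the means of $q$ and $\tilde q$ over $S_t$ differ by at most $2\varepsilon M$.

So the two sup norms agree up to a factor $1+O(\varepsilon)$, and the same is true of the increments of the two clocks so far. It follows that $\Delta_j=O(\varepsilon M^2)$ on $S_t$, and
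$$\xi=\xi_0+O(\varepsilon M^2\|u\|),\qquad\xi_0=\sum_{j\notin S_t}w_j|v_j|\le2M^2\|u\|.$$
At the cost of an error $O(\varepsilon\eta M^2\|u\|)$ in (11), we may replace $\xi$ by $\xi_0$, and set $\Lambda_j=\Lambda_*$ and $y_j=0$ on $S_t$. The vector $\alpha P_t\bar q$ is an error of the same size. This proves (16). With $\hat q=(I-P_t)\bar q$, it also gives
$$(I-P_t)d^+=\Lambda v+\alpha\hat q+y+O(\varepsilon\eta M^2\|u\|),\qquad|v\cdot\hat q|=|u\cdot\bar q|\le2\varepsilon\|u\|.\tag{17}$$

*Step 2: an energy inequality.* Define
$$\mathcal D=\eta^{-1}\sum_{j\notin S_t}(\Lambda_*-\Lambda_j)v_j^2,\qquad\mathcal V=\sum_j\omega_jv_j^2,\qquad\Gamma=\sum_j(|q_j|+|\tilde q_j|)^2\Delta_j\le4M^2.$$
By Lemma 6, $\mathcal D\ge c\sum_{j\notin S_t}\Delta_jv_j^2$. By Cauchy–Schwarz, $\xi_0^2\le C\Gamma\mathcal D$.

Use the inner product $\langle\cdot,\cdot\rangle$ with weights $1+\omega_je^{-\eta M_t^2/\tau}$. Then
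$$\begin{aligned}
\langle\Lambda v,\Lambda v\rangle&\le\Lambda_*^2N_t-\eta\mathcal D-c\eta M^2\mathcal V/\tau,\\
|\langle\Lambda v,\alpha\hat q\rangle|&\le C\eta\xi_0\big(\varepsilon\|u\|+\sqrt{\mathcal V/\ell}+\eta M\sqrt{\mathcal D}\big),\\
|\langle\Lambda v,y\rangle|&\le C\eta\Gamma\mathcal D,\\
\langle\alpha\hat q+y,\alpha\hat q+y\rangle&\le C\eta^2\mathcal D.
\end{aligned}$$
For the second line, write $\Lambda=\Lambda_*-(\Lambda_*-\Lambda)$ and use (17) and $\omega_j\le1/\ell$. Its middle term contributes at most $\eta\mathcal D/4+C\eta M^2\mathcal V/\ell$. The first line absorbs this, since $\tau=o(\ell)$.

The third line is absorbed as well if $\Gamma$ is below a small constant. Otherwise $R(q)\ge c$, because $\Gamma=4R(q)+O(\varepsilon)$. The entry of $\mathrm{grad}F$ at the largest coordinate of $q$ has size at least $c\|q\|_\infty R\ge cR^{3/2}$, so in this case $\gamma_t\ge c$. The third line is then at most $C\eta\gamma_t^2N_t$.

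The squared weighted norm $N'$ of $(I-P_t)d^+$ therefore satisfies
$$N'\le(\Lambda_*^2+C\eta\gamma_t^2)N_t-c\eta\big(\mathcal D+M^2\mathcal V/\tau\big)+C\varepsilon\eta M^2\|u\|^2.\tag{18}$$

*Step 3: contraction at good steps.* Let $j\notin S_t$. If $\sigma_t-\sigma_{t_j}\le4\tau$, then $\omega_j\ge c/\ell$. Otherwise (14) applies to both trajectories, and $\Delta_j\ge M^2/2$. Hence
$$\mathcal D+M^2\mathcal V/\tau\ge cM^2(\tau\ell)^{-1}\|v_{S_t^c}\|^2.$$
Both $v$ and $\hat q$ are constant on $S_t$, so (17) gives
$$\|v_{S_t}\|\|\hat q_{S_t}\|\le2\varepsilon\|u\|+\|v_{S_t^c}\|.$$
At a good step $\|\hat q_{S_t}\|\ge c$, and therefore $N_t\le C\|v_{S_t^c}\|^2+C\varepsilon^2\|u\|^2$.

*Step 4: closing the induction.* If $\Pi_{t+1}d^{t+1}=0$, then $u^{t+1}=P_td^+\ne0$ and $v^{t+1}=(I-P_t)d^+$. The latter vector is constant on $S_t$. Giving the newly released indices their weights thus multiplies $N'$ by at most $e^{a_t}$, where
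$$a_t=\frac{|S_t|-|S_{t+1}|}{\ell\,|S_t|},\qquad\sum_ta_t\le1 .$$
Combining (16), (18) and Step 3, and using $K_t\le1$,
$$K_{t+1}\le K_t\exp\Big(a_t+C\eta\gamma_t^2-\frac{c\eta M_t^2}{\tau\ell}\mathbf 1_{t\text{ good}}\Big)+C\varepsilon\eta M_t^2.$$
Iterating this with (12) and (15) gives
$$K_{t+1}\le C\varepsilon^2+C\varepsilon\sum_{k\le t}\eta M_k^2\,e^{-c(\sigma_{t+1}-\sigma_{k+1})/(\tau\ell)}\le C\varepsilon\tau\ell<1.\qquad∎$$

### B.3 The probability of a cell

Condition on $q^0_{S^c}$. Then $q_S^0$ is uniform on a sphere in $\mathbb R^S$, whose radius we write as $\bar M\sqrt m$. On a cell, $(1-\varepsilon)M_0\le\bar M\le M_0$. We claim that
$$\mathbb P(\text{cell}\mid q^0_{S^c})\le\prod_{j\in S\setminus\{j_*\}}C\varepsilon e^{-ci_j}.\tag{19}$$
This is trivial for $m=1$. For $m\ge2$, define $C^1$ maps from that sphere to $U_{-1}$ by
$$\Theta_t(q^0)=\sum_{k=0}^t\Pi_kq^k+P_tq^t,\qquad0\le t\le T.$$

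*Injectivity.* If two distinct points of the cell had the same image under $\Theta_T$, Lemma 7 would give a nonzero vector in $U_T=\{0\}$. So $\Theta_T$ is injective on the cell.

*Jacobian.* By the tangent case of Lemma 7, each $D\Theta_t$ is invertible at points of the cell. Since $\Theta_{t+1}=\sum_{k\le t}\Pi_kq^k+P_tq^{t+1}$, the map $D\Theta_{t+1}(D\Theta_t)^{-1}$ is block triangular. One diagonal block is the identity on $U_{-1}\ominus U_t$. The other is the map $u^t\mapsto P_td^{t+1}$ on $U_t$.

By (9), $\Lambda_*\ge\varphi_{q^t}(M_t^2)+c\eta M_t^2$. By (10) and (16), all singular values of the second block are then at least $(M_{t+1}/M_t)e^{c\eta M_t^2}$. As $\dim U_t=\#\{j\neq j_*:t_j>t\}$,
$$\big|\det D\Theta_T(D\Theta_0)^{-1}\big|\ge\prod_{j\in S\setminus\{j_*\}}\frac{M_{t_j}}{M_0}e^{ci_j}.$$

*Range.* Suppose $k\ge1$ indices of $S$ are released at time $t$, so that $\Pi_t$ has rank $k$. Subtract from $q^t_{S_{t-1}}$ its mean over $S_t$. This does not change $\Pi_tq^t$, and the part supported on $S_t$ now lies in $U_t$. The other $k$ entries are at most $\varepsilon M_t$ in size, so $\|\Pi_tq^t\|\le\varepsilon M_t\sqrt k$.

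The itinerary fixes $M_t$ up to a factor $e$, and a $k$-dimensional ball of radius $x\sqrt k$ has volume at most $(Cx)^k$. So the image of the cell under $\Theta_T$ has volume at most $\prod_j C\varepsilon M_{t_j}$.

By the change of variables formula, the image of the cell under $\Theta_0=P_{-1}$ has volume at most $\prod_j C\varepsilon\bar Me^{-ci_j}$. On the cell $q^0_S$ is nearly parallel to $\mathbf 1_S$, so this projection reduces area by at most a factor $2$. The whole sphere has area at least $(c\bar M)^{m-1}$. This proves (19).

### B.4 Summing over itineraries

A cell is empty unless $\|q^0_{S^c}\|_\infty\le\bar M$. Call this event $\mathcal E_S$. We show that
$$\sum_{|S|=m}\mathbb P(\mathcal E_S)\le(C\ell)^m.\tag{20}$$
Write $q^0=g/\|g\|$ with $g$ a standard Gaussian vector. Put $Z=\|g_{S^c}\|_\infty$ and $Q(x)=\mathbb P(|g_1|>x)$. The Chernoff bound with parameter $(1-1/\ell)/2$ gives
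$$\mathbb P\big(\|g_S\|^2\ge mZ^2\mid Z\big)\le\big(\sqrt\ell\,e^{-(1-1/\ell)Z^2/2}\big)^m.$$
If $Z^2>8\ell$, this is at most $n^{-m}$. Otherwise it is at most $(C\ell Q(Z))^m$, because $Q(x)\ge ce^{-x^2/2}/(1+x)$. Now $\mathbb EQ(Z)^m$ is the probability that $S$ indexes the $m$ largest $|g_j|$, and these probabilities sum to one. This proves (20).

Let $i_+=\sum_ji_j$. An index $j\ne j_*$ is a leader for clock time at most $i_j+2$ before $T$, so $H(T)+|I_0|\le i_++3m$.

At most $1+\sqrt{2i_+}$ distinct labels are used, and each carries one of at most $(n+T)^2$ pairs. With $c$ as in (19), the number of choices of these pairs is thus at most $\exp(C\log^2(n+T)+ci_+/3)$. The indicator of $i_++3m\ge x$ is at most $e^{c(i_++3m-x)/3}$. The probability in Lemma 3 is therefore at most
$$e^{C\log^2(n+T)-cx/3}\sum_{m\ge1}(C\ell)^m\,2^m\,m\,e^{cm}\Big(C\varepsilon\sum_{i\ge0}e^{-ci/3}\Big)^{m-1}.$$
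Since $\varepsilon\ell=1/\ell$, the sum over $m$ is $O(\ell)$. ∎

## Appendix C. Proofs: Convergence Rates

### C.1 Proof of Lemma 4

Put $M_*=(\rho/\varepsilon^2)^{1/3}$. Every point with $M\ge M_*$ is quiet. If $L\ge n$, then $M_*\le n^{-1/2}$ and we are done. Assume $L<n$. The constants $C$ below do not depend on $A$.

*A Lipschitz bound.* We have $\Lambda_q(x)=\varphi_q(0)+b(G_q(0)-D_q(x))$ and $\varphi_q(0)\le1+\eta\rho$. For any pair of points, Lemma 1 then gives
$$\Lambda_j\le1+\tfrac32\kappa\eta\big(\|q\|_\infty^2+\|\tilde q\|_\infty^2\big)+C\eta(M^4+\rho).$$
In (11), $\|y\|\le C\eta M^4\|d\|$. Since $d\perp\bar q$, we also have $\|\Lambda d+\alpha\bar q\|^2\le\|\Lambda d\|^2+C\eta^2M^4\|d\|^2$. Hence any two trajectories satisfy
$$\|q^t-\tilde q^t\|\le e^{(J_t+\tilde J_t)/2}\|q^0-\tilde q^0\|,\qquad J_t=\sum_{k<t}\eta M_k^2\big(3\kappa+CM_k^2+C\varepsilon^2\big).$$

*Concentration.* For an integer $i$, the set $\{q^0:J_t\le i\}$ is symmetric. On it, $q^0\mapsto r_j(q^t)$ is odd and $\rho e^i$-Lipschitz. Extend this function to the sphere with the same Lipschitz constant, and take the odd part of the extension.

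By Lévy's inequality [9], an odd $1$-Lipschitz function on the sphere exceeds $x/\sqrt n$ in absolute value with probability at most $2e^{-cx^2}$. Take a union bound over $t\le n^{12}$, $j\le n$ and $0\le i\le n$, and apply Lemma 3 with $T=0$. With probability at least $1-\delta/3$ we obtain $|I_0|\le C(L+\ell^2)$ and
$$\|r(q^t)\|_\infty\le C\rho e^{J_t}\sqrt{(L+\ell)/n}\qquad\text{whenever }t\le n^{12},\ J_t\le n.\tag{21}$$
By (3) and $L<n$, this bound on $|I_0|$ gives $|I_0|(4M_*)^2\le\varepsilon$ when $A$ is large.

*Induction.* On this event, suppose that the trajectory is quiet before $t\le n^{12}$. We show that $q^t$ is quiet, and may assume $M_t<M_*$.

Consider a step $k<t$ with $\sigma_k\ge\tau$ and $M_k\le4M_*$. All $j\notin I_0$ have $z_j^k\le\varepsilon$. So
$$\|q^k\|_4^4\le M_k^2(\varepsilon^2+|I_0|M_k^2)\le2\varepsilon M_k^2,$$
and $M_k^2\le\varepsilon$. Lemma 2(a) becomes
$$\log(M_{k+1}/M_k)=\eta M_k^2(\kappa+O(\varepsilon))>0.\tag{22}$$

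Suppose some $k<t$ had $M_k>4M_*$, and take the last such $k$. From then on, $\log M$ can decrease only at step $k$ and at steps with clock value below $\tau$. The total decrease is at most $C\varepsilon^2(\tau+2)<1$, which contradicts $M_t<M_*$. So (22) holds for every $k<t$ with $\sigma_k\ge\tau$.

Summing (22) gives $J_t\le C\tau+(3+C\varepsilon)\log(\sqrt nM_t)$. Thus $J_t\le n$ and $e^{J_t}\le\ell^C(\sqrt nM_t)^3$. Now (21) and (3) give $\|r(q^t)\|_\infty\le\ell^{C-A}M_t^3$, so $q^t$ is quiet when $A$ is large. ∎

### C.2 Proof of Theorem 1

The statements about minimizers were proved in Appendix A.3.

**A deterministic bound.** Suppose the trajectory is quiet before $T\le T^\circ$. By Lemma 2(a),
$$M_t^{-2}-M_{t+1}^{-2}=2\eta\kappa_t\big(1+O(\eta M_t^2)\big)R_t/M_t^2+O(\eta\varepsilon^2).\tag{23}$$
Outside the caps,
$$c\le1-M^2\le\tfrac43R/M^2+M^2\big(\#\{j:z_j\ge\tfrac12\}-1\big).$$
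Sum this over $k\le t<T$ and use (23). The error $O(\eta\varepsilon^2(T-k))$ is absorbed on the left, leaving
$$\eta(T-k)\le C\big(M_k^{-2}+H_{1/2}(T)\big).\tag{24}$$

The difference $H_\beta-H$ is the total clock time that coordinates spend with $z_j\in[\beta,1-\varepsilon)$. By Lemma 2(b,c),
$$H_\beta\le H+2\tau\,\#\{j:z_j^0\ge\beta\},\qquad H_{1/2}\le H+C(\tau+W).\tag{25}$$
For the second bound, an index $j\notin I_0$ with $z_j^0\ge\frac12$ contributes at most $C\log\frac2{1-z_j^0}$, and an initial leader contributes at most $2\tau$. Except for the largest coordinate, each contribution is at most a constant times the corresponding term of $W$.

Finally $M_0^{-2}=\sum_j(z_j^0)^2\le1+W$. Therefore
$$\eta T\le C\big(\tau+W+H(T)\big).\tag{26}$$

**The upper bound in (i).** Put $B_0=n/\log(2+n/L)+L$. Write $q^0=g/\|g\|$ and now let $Z=\|g\|_\infty$. Given $Z$ and the index attaining it, the other $z_j^0$ are independent, with density at most $C(1+Z)e^{-Z^2z^2/2}$ on $[0,1]$. Hence
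$$\mathbb E\big[(1-(z^0_j)^2)^{-1/2}\mid Z\big]\le1+\frac C{1+Z^2},\qquad\mathbb E\big[e^{W/2}\mid Z\big]\le e^{Cn/(1+Z^2)}.$$
Also $\mathbb P(Z\le x)\le\exp(-cne^{-x^2})$. If $n/L$ exceeds a large constant, this shows that $Z^2\ge\frac12\log(n/L)$ with probability at least $1-\delta^3$. Otherwise $1+Z^2\ge c\log(2+n/L)$ holds trivially. By Markov's inequality, $W\le CB_0$ with probability at least $1-\delta/3$.

Take $T=\lceil C_1B_0/\eta\rceil$. For large $n$ we have $\log^2(n+T)\le B_0$, and $T\le n^{12}$ if $L<n$. By Lemmas 3 and 4, with probability at least $1-\delta$ the trajectory is quiet before $T$ and $\tau+W+H(T)\le CB_0$. Here $C$ does not depend on $C_1$. For large $C_1$, (26) then rules out $T\le T^\circ$. The upper bound follows from (13).

**The lower bound in (i).** It suffices to treat the three terms of $B$ separately.

*First term.* Take $x^2=C\log(2+n/L)$, so that $Q(x)\le\min\{\frac12,\frac L{20n}\}$. Then $\mathbb P(Z\le x)\ge e^{-2nQ(x)}\ge\delta^{1/10}$. Given $Z\le x$, the $g_j$ are independent truncated Gaussians, and Chebyshev's inequality gives $\|g\|^2\ge cn$ with probability at least $0.9$.

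Thus $M_0^{-2}\ge cn/\log(2+n/L)$ with probability at least $0.9\,\delta^{1/10}\ge3\delta$. On the event of Lemma 4, (23) shows that $M^{-2}$ falls by at most $C\eta$ per step over the relevant times. In the caps $M^{-2}\le4$. So $\eta T_s>cn/\log(2+n/L)$ with probability greater than $\delta$.

*Second term.* We may assume $L\ge4$. Let $T=\lfloor cL/\eta\rfloor$. Let $\mathcal A_+$ and $\mathcal A_-$ be the sets of $q^0$ for which $q^T$ lies in a cap around some $+e_j$ and some $-e_j$, respectively. Then $\mathcal A_-=-\mathcal A_+$. Since $\Psi$ is $(1+C\eta)$-Lipschitz, the two sets are at distance at least $e^{-C\eta T}$.

A great circle that meets one of these sets meets the other. So every great circle contains an arc of length $e^{-C\eta T}$ outside both. Averaging over great circles, and using invariance of the caps,
$$\mathbb P(T^\circ>T)\ge\frac{e^{-C\eta T}}{2\pi}\ge\frac{e^{-L/2}}{2\pi}>\delta .$$

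*Third term.* With probability at least $\frac12$, the point $q^0$ is at distance at least $\frac12$ from all $\pm q_j^\star$. Each step multiplies the distance to a fixed point by at least $1-C\eta$. Hence $\eta T_s>c\log(1/s)$ on this event.

**Proof of (ii).** Apply the preceding estimates with $\delta=1/n$, and fix $\beta\in(0,\frac12)$. With probability tending to one, $\eta T^\circ\le Cn/\ell$, the trajectory is quiet before $T^\circ$, and $H(T^\circ)\le C\ell^2$. Standard Gaussian estimates also give, with probability tending to one,
$$M_0^{-2}=(1+o(1))\frac n{2\ell},\qquad\#\{j:z_j^0\ge\beta\}\le n^{1-\beta^2/2}.$$
By (25), $H_{1/2}(T^\circ)\le H_\beta(T^\circ)=o(n/\ell)$.

Let $k\le T^\circ$ be the first time with $M_k\ge\beta$. By (24), $\eta(T^\circ-k)=o(n/\ell)$. For $t<k$,
$$0\le1-R_t/M_t^2=\sum_j(q^t_j)^2(z^t_j)^2\le2\beta^2+M_t^2\big(\#\{j:z_j^t\ge\beta\}-1\big).$$
Summing (23) over $t<k$ therefore gives
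$$(1+o(1))\frac n{2\ell}=2\kappa\eta k\,\big(1+O(\beta^2)\big)+o(n/\ell).$$
Let $n\to\infty$ and then $\beta\to0$, and use (13). ∎

### C.3 Proofs of Lemma 5 and Theorem 2

Put $N=\theta p$. In this subsection probabilities refer to the data. For $q$ in the unit ball and a unit vector $v$,
$$v^\top\nabla^2f_{\rm DL}(q)v=N^{-1}\sum_kZ_k,\qquad Z_k=h''(q\cdot x_k)(v\cdot x_k)^2.$$
We have $0\le h''\le1/\mu$, and $\mathbb E\|v_\Omega\|^{2i}\le\theta$ for $i\ge1$. Hence $\mathbb EZ_k^i\le\theta\,i!\,(2/\mu)^i$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_k(Z_k-\mathbb EZ_k)\Big|\ge Nx\Big)\le2e^{-cNx^2}\qquad(0\le x\le1).$$

Apply this with $x=C\sqrt{n\log N/N}$, over a $\frac14$-net of vectors $v$ and an $N^{-12}$-net of points $q$. There are $e^{O(n\log N)}$ pairs. So with probability at least $1-N^{-10}$, we have $\|\nabla^2f_{\rm DL}-\nabla^2F\|\le2x$ on the net of points.

The Lipschitz constant of $\nabla^2f_{\rm DL}$ is at most $CN^{-1}\sum_k\|x_k\|^3$. The expectation of this quantity is at most $Cn^{3/2}\le CN$, and it also bounds the Lipschitz constant of $\nabla^2F$. By Markov's inequality, both constants are at most $CN^{11}$ with probability at least $1-N^{-10}$. Passing from the net to the ball then costs $O(1/N)$. Since $f_{\rm DL}$ is even, Lemma 5 follows.

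For Theorem 2 take $A'=2A+4$. The function $\log N/N$ is decreasing. So on the event of Lemma 5 we have $\rho\le\ell^{-A-1}/n$, and the sample condition in part 2 implies (3). This event does not depend on $\eta$, $s$ or $\delta$, and Theorem 1 gives all three conclusions. ∎
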